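\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\dist}{{\rm dist}}

\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}
\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \medskip}

\begin{document}

\begin{center}
{\Large\sc When does a germ-grain model determine its germs?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
Reweighting by the coverage function cannot remove a trend from a random
closed set. In a germ-grain model one may reweight the germs instead, if
they can be recovered from the union. For independent balls with a known,
bounded radius distribution in dimension at least two, we prove that the law
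of the union determines that of an arbitrary germ process if and only if the
support of the radii is an interval containing zero. In that case, and if
the germs have a hard core, spatial averages of their bounded local
statistics can be estimated without bias at the square root rate. Otherwise,
two stationary ergodic hard core processes of different intensities give the
same union law. So they do for aligned cubes of uniformly distributed size.
For connected grains that can be arbitrarily small, such ambiguity requires
percolation.
\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
Boolean model, cross $K$-function, germ-grain model, identifiability,
inhomogeneous random closed set, Ising model, $J$-function, percolation,
unbiased estimation.
}
\end{verse}

\section{Introduction}

For point processes, trend is usually separated from interaction by
reweighting with the intensity function \cite{Badd00,CronLies16,Lies11}.
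Van Lieshout \cite{Lies16} carried this idea over to multivariate random
measures, in order to extend the cross statistics of Stoyan and Ohser
\cite{StoyOhse82}. Related $K$-functions appear in \cite{Gall14,Svan21}. For
random closed sets, however, \cite{Lies16} had to assume stationarity and
suggested that this could not be avoided. The extension to inhomogeneous line
segment processes was left open.

A short argument shows that stationarity of the coverage function is indeed
forced, both for sets and for segments. For a germ-grain model, the natural
remedy is to reweight the germs. But the germs are not observed, and whole
grains may be hidden by others. This leads to a basic question: does the law
of the union determine the law of the germs?

Within the class of Poisson germs the answer is classical
\cite{Hug23,Math75}, and the intensity can be estimated from capacity
functionals or exposed tangent points \cite{Molc97,Schm91}. Beyond that class
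there are formulae that express characteristics of the union in terms of the
germs \cite{Hein92,HugLast00}, and there are methods for parametric Gibbs
models \cite{Dere14,MollHeli10}. We know of no published answer for an
unrestricted germ process.

We give a complete answer for independent balls with a known, bounded radius
distribution in $\R^d$, $d\geq 2$. The germ law is always determined precisely
when the support of the radii is an interval $[0,R]$. The positive half needs
no stationarity, mixing or moment assumption, and extends to unbounded radii
and to ellipsoids. The negative half is obvious when small balls are excluded,
but it also holds when they are not. Suppose, for instance, that the radii are
uniform on $[0,1]\cup[2,3]$. Then any finite set of germs is fully exposed
with positive probability, and yet the union does not determine even the
intensity of a stationary ergodic hard core germ process. The two germ
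processes that we construct come from the two phases of an Ising model.

Section~\ref{S:models} discusses reweighting, deals with line segments and
states the main theorem. Section~\ref{S:inversion} derives an inversion
formula and Section~\ref{S:examples} contains the counterexamples. In
Section~\ref{S:small} we study what remains true for arbitrarily small grains
of any connected shape. Section~\ref{S:estimation} constructs unbiased
estimators for hard core germs.

\section{Germ-grain models and their reweighting}
\label{S:models}

Write $\ell$ for Lebesgue measure, $B(x,t)$ for a closed ball and $\kappa_d$
for the volume of the unit ball in $\R^d$.

\begin{defn}
Let $N=(N_1,\dots,N_n)$ be a simple point process of germs on
$\R^d\times\{1,\dots,n\}$ and let $Z_1,\dots,Z_n$ be random compact sets
containing the origin. Given $N$, attach to each germ $(x,i)$ an independent
copy $Z_{x,i}$ of $Z_i$. The germ-grain model $X=(X_1,\dots,X_n)$ has
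components
\[
X_i=\bigcup_{x\in N_i}(x+Z_{x,i}).
\]
It is assumed that almost surely each bounded set is hit by finitely many
grains.
\end{defn}

Throughout, the laws of the $Z_i$ are known, so that competing models have
the same grains. The grains are {\em bounded\/} if $Z_i\subseteq B(0,R)$ for
a constant $R$. The germs have {\em hard core\/} $\eta>0$ if those of the
same type are at least $\eta$ apart. For a set $C\subseteq\R^d$, put
\[
v_C(x,i)=\PP((x+Z_i)\cap C=\emptyset).
\]
Given $N$, all components miss $C$ with probability
$\prod_{(x,i)\in N}v_C(x,i)$. For $n=1$ we drop the type. In that case the
avoidance probabilities of compact sets determine the law of $X$
\cite{Math75}.

\subsection{Reweighting by the coverage function}

Let $\Psi$ be a random measure whose mean has a density $p$, and set
$d\Phi=d\Psi/p$. The statistics of \cite{Lies16} require that $p$ be bounded
away from zero and that at least the second order moment measure of $\Phi$ be
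translation invariant.

\begin{thm}
\label{t:rigid}
Let $\Psi$ be one of the following:
\begin{enumerate}
\item the coverage measure $\ell(X\cap\cdot)$ of a random closed set;
\item the length measure of a random system of line segments, no two of which
share more than a point, such that the number of segments hitting any bounded
set has a finite second moment.
\end{enumerate}
If the requirements above are met, then $p$ is constant almost everywhere.
\end{thm}

\begin{proof}
By translation invariance, there is a function $K$ such that
\[
\EE\int_A\Phi(B(x,t))\,d\Phi(x)=K(t)\,\ell(A)
\]
for all bounded Borel sets $A$. Put $k=d$ in the first case and $k=1$ in the
second. By Lebesgue's differentiation theorem, applied in $\R^d$ or along each
segment, $\Phi(B(x,t))/(\kappa_kt^k)\to1/p(x)$ as $t\downarrow0$ for
$\Psi$-almost all $x$. For $x\in A$ and $t\leq1$ the ratio is at most
$1/\inf p$, multiplied in the second case by the number of segments within
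distance one of $A$. By dominated convergence,
\[
\lim_{t\downarrow0}\frac{K(t)}{\kappa_kt^k}\,\ell(A)
=\EE\int_A\frac{d\Phi(x)}{p(x)}=\int_A\frac{dx}{p(x)}.
\]
Since $A$ is arbitrary, $p$ is constant almost everywhere.
\end{proof}

\subsection{Reweighting by the germ intensity}

\begin{defn}
\label{d:germ}
Suppose that $N_i$ has an intensity function
$\lambda_i\geq\bar\lambda_i>0$. Retain each germ $(x,i)$, with its grain,
independently with probability $\bar\lambda_i/\lambda_i(x)$, and denote the
resulting germs and union by $N^\circ$ and $X^\circ$. We call $X$
germ-reweighted stationary if $N^\circ$ is stationary.
\end{defn}

This is the thinning that underlies the inhomogeneous $J$-function
\cite{Lies11}. The definition covers inhomogeneous Boolean models, and it
covers intensity-reweighted moment stationary germs whenever the moments of
$N^\circ$ determine its law. If $N$ is a location dependent thinning of a
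stationary process, the law of $X^\circ$ for given $\bar\lambda_i$ does not
involve the trend at all. Every stationary statistic of $X^\circ$ is then a
trend-free index. An example is
\begin{equation}
\label{e:J}
J^\circ_{12}(t)=
\frac{\PP(X_2^\circ\cap B(0,t)=\emptyset\mid 0\in X_1^\circ)}
{\PP(X_2^\circ\cap B(0,t)=\emptyset)}.
\end{equation}
Another trend-free index is the cross $K$-function of the germs,
\begin{equation}
\label{e:K}
K_{12}(t)=\frac{1}{\ell(A)}\,\EE\sum_{x\in N_1\cap A}\;
\sum_{y\in N_2\cap B(x,t)}\frac{1}{\lambda_1(x)\lambda_2(y)},
\end{equation}
where $A$ is any bounded set of positive volume.

For segments this already supplies the extension asked for in \cite{Lies16}.
Let $d\geq2$ and let the grains be centred segments of positive length whose
directions have no atoms. No two are parallel, so they are the maximal
segments in $X_i$ and the germs can be read off. Consider
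\[
\sum_{x\in N_1}\frac{1}{\lambda_1(x)}\int_{(x+Z_{x,1})\cap A}\;
\prod_{y\in N_2:\,(y+Z_{y,2})\cap B(a,t)\neq\emptyset}
\left(1-\frac{\bar\lambda_2}{\lambda_2(y)}\right)da,
\]
where $da$ is arc length. Multiplied by $\bar\lambda_1$, this is the
conditional mean, given $X$, of the length of
$\{a\in X_1^\circ\cap A: X_2^\circ\cap B(a,t)=\emptyset\}$. Divide it by
$\ell(A)$ and by the mean length of $Z_1$. By the Campbell--Mecke formula, the
result is unbiased for the numerator of (\ref{e:J}), read as a Palm
probability with respect to length.

For solid grains, it is not clear that (\ref{e:J}), (\ref{e:K}) or even
$\lambda_i$ are functionals of the law of $X$. Our main theorem decides this
for balls.

\begin{thm}
\label{t:main}
Let $d\geq2$, $n=1$ and $Z=B(0,r)$, where $r$ is a bounded, strictly positive
random variable. The following are equivalent.
\begin{enumerate}
\item The support of $r$ is an interval $[0,R]$.
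\item The law of $X$ determines that of $N$ among all germ processes.
\item The law of $X$ determines the intensity of $N$ among stationary ergodic
hard core germ processes with bounded product densities.
\item For every $\eta>0$ there is a bounded function of $X\cap B(0,2)$ whose
conditional mean given $N$ is the number of germs in $B(0,1)$, for every $N$
with hard core $\eta$.
\end{enumerate}
\end{thm}

\begin{proof}
Statement 1 implies 2 by Theorem~\ref{t:inversion} below, and 4 by
Theorem~\ref{t:estimation}. Each of 2 and 4 implies 3. If 1 fails, some open
interval below the largest radius carries no mass, and
Theorem~\ref{t:ising} shows that 3 fails.
\end{proof}

\section{An inversion formula}
\label{S:inversion}

The positive results hold for multivariate models and for more general grains.

\begin{defn}
The grains form a continuum of ellipsoids if $d\geq2$, each $Z_i$ is almost
surely a non-degenerate solid ellipsoid centred at the origin, and the support
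$S_i$ of its law in the Hausdorff metric is connected and contains $\{0\}$.
\end{defn}

An example is $Z_i=rE$, where $E$ is any random ellipsoid and $r$ is an
independent gamma, log-normal or uniform $(0,R)$ variable. The members of
$S_i$ are centred ellipsoids. Some are degenerate, that is, contained in a
hyperplane, but the non-degenerate ones are dense in $S_i$.

A grain is {\em visible\/} in an open set $W$ if some point of its boundary
lies in $W$ and in no other grain of the same type. Let $V(W)$ be the set of
germs of such grains. We shall use the fact that, for $d\geq2$, the boundaries
of two different non-degenerate ellipsoids meet in a nowhere dense subset of
either.

\begin{res}
\label{l:observable}
For a continuum of ellipsoids, $V(W)$ is a function of $X\cap W$.
\end{res}

\begin{proof}
The visible part of a grain of type $i$ is a relatively open piece of its
boundary and lies in $\partial X_i\cap W$. Conversely, suppose that
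$\partial X_i\cap W$ contains an open piece of the boundary of a
non-degenerate ellipsoid. This piece is covered by finitely many grain
boundaries, so the ellipsoid is a grain. The piece misses the interiors of the
other grains of type $i$ and is not covered by their boundaries. Hence the
grain is visible, and its germ is its centre.
\end{proof}

Say that a germ $(x,i)$ {\em can reach\/} a set if $x+E$ meets that set for
some $E\in S_i$. The key observation is that all germs that can reach a window
can be seen in it simultaneously, however small the window is.

\begin{res}
\label{l:visible}
Consider a continuum of ellipsoids. Let $W$ be a finite union of open balls,
and let the germ pattern be a finite set $\psi$ whose members can all reach
$W$. Let $C\subset W$ be a finite set containing no germ. Then, with positive
probability, all grains miss $C$ and are visible in $W$.
\end{res}

\begin{proof}
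The types can be treated separately, so let $n=1$. For every $x\in\psi$ there
is a non-degenerate $E\in S$ such that $(x+E)\cap W$ has interior points.
Enlarging $C$, we may therefore assume that every germ can reach $C$. The
event in question is open in the space of tuples of non-degenerate ellipsoids.
Thus it suffices to find one such tuple with entries in $S$.

We choose the grains one at a time. Suppose that those chosen so far miss $C$
and are visible in $W$, and let $x$ be the next germ. The uncovered part $U$
of $W$ is open and contains $C$. Being semi-algebraic, it has finitely many
connected components \cite[Section~2.4]{Boch98}. The set
\[
S_U=\{E\in S:(x+E)\cap U\neq\emptyset\}
\]
is non-empty and open in $S$. If $x\in U$, put $L=\{0\}$. If $x\notin U$,
then $\{0\}\notin S_U$, so by connectedness the closure of $S_U$ contains some
$L\notin S_U$. In both cases $L$ is a limit of non-degenerate members of
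$S_U$, and $(x+L)\cap U\subseteq\{x\}$. In particular, $x+L$ misses $C$ and
contains no component of $U$, and its interior misses the closure of $U$.

The visible part of an earlier grain lies in the closure of $U$. If it were
contained in $x+L$, it would lie in the boundary of $x+L$. This is impossible,
since $x+L$ is either degenerate or an ellipsoid with a different centre.

Hence there is a finite set $C'\supseteq C$, disjoint from $x+L$, that meets
every component of $U$ and the visible part of every earlier grain. Choose a
non-degenerate $E\in S_U$ so close to $L$ that $x+E$ misses $C'$. The earlier
grains remain visible. The new grain meets a component of $U$ without
containing it, so its boundary meets $U$ and it is visible as well.
\end{proof}

Now let $C$ be a finite set that almost surely contains no germ, and let
$W_\delta$ be its open $\delta$-neighbourhood. For a finite germ pattern
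$\psi$, let $\pi_\delta(\psi)$ be the probability that, in the absence of
other germs, all its grains miss $C$ and are visible in $W_\delta$. Put
\[
w(\psi)=\prod_{(x,i)\in\psi}(1-v_C(x,i)).
\]
By Lemma~\ref{l:visible}, $\pi_\delta(\psi)>0$ whenever $w(\psi)>0$ and $\psi$
has no point in $C$. We read $0/0$ as $0$.

\begin{thm}
\label{t:inversion}
Suppose that the grains form a continuum of ellipsoids, and let $N_C$ be the
set of germs whose grains hit $C$. For every measurable $h\geq0$,
\begin{equation}
\label{e:inversion}
\EE\,h(N_C)=\lim_{\delta\downarrow0}\EE\left[
1\{X_i\cap C=\emptyset\mbox{ for all }i\}\,
\frac{h(V(W_\delta))\,w(V(W_\delta))}{\pi_\delta(V(W_\delta))}\right].
\end{equation}
Consequently, the law of $X$ determines that of $N$ among all germ processes.
\end{thm}

In words, the grains that cover $C$ are inferred from grains that just fail to
cover it. The weights are inverse probabilities of the Horvitz--Thompson kind
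\cite{Horv52}.

\medskip

\begin{proof}
Fix a finite $\psi\subseteq N$ and consider the event that all components miss
$C$ and $V(W_\delta)=\psi$. It implies that the event defining
$\pi_\delta(\psi)$ occurs and that the remaining grains miss $C$. It is implied
by the same statement with the remaining grains missing $W_\delta$. Its
conditional probability given $N$ therefore lies between
\[
\pi_\delta(\psi)\prod_{N\setminus\psi}v_{W_\delta}
\qquad\mbox{and}\qquad
\pi_\delta(\psi)\prod_{N\setminus\psi}v_C .
\]
The union of the remaining grains is closed, so the first product increases to
the second as $\delta\downarrow0$. By monotone convergence, the right hand
side of (\ref{e:inversion}) equals
\[
\EE\sum_{\psi\subseteq N\ {\rm finite}}h(\psi)\,w(\psi)
\prod_{N\setminus\psi}v_C=\EE\,h(N_C).
\]

Next, take two germ processes with the same union law and a bounded set $A$.
There are $s_0,\epsilon\in(0,1)$ with
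$\PP(Z_i\supseteq B(0,s_0))\geq\epsilon$ for all $i$. Choose a finite set $C$
that comes within $s_0$ of every point of $A$ and avoids the countably many
fixed atoms of both processes. Then $1-v_C\geq\epsilon$ on $A$. By
(\ref{e:inversion}) and Lemma~\ref{l:observable}, $N_C$ has the same law in
both models.

It remains to undo a thinning, which is standard. Let $u$ be measurable with
values in $[0,1]$ and vanish outside $A$. For $0\leq s\leq\epsilon$,
\[
\EE\prod_N(1-su)=\EE\prod_{N_C}\left(1-\frac{su}{1-v_C}\right).
\]
On the complex disc $|s-1|<1$ we have $|1-su|\leq1$, so the left hand side is
analytic there. It thus takes the same value at $s=1$ in both models. Hence
the generating functionals coincide, and so do the laws.
\end{proof}

In particular, for a continuum of ellipsoids, the intensity functions and the
indices (\ref{e:J}) and (\ref{e:K}) are functionals of the law of $X$. Also,
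$X_1$ and $X_2$ are independent if and only if $N_1$ and $N_2$ are, as one
sees by comparing $N$ with the process that has the same marginals and
independent components.

\section{Counterexamples}
\label{S:examples}

\begin{defn}
A grain $Z$ has a gap if there are $0<a<b$ such that almost surely either
$Z\subseteq B(0,a)$ or $Z\supseteq B(0,b)$, and $q=\PP(Z\subseteq B(0,a))<1$.
\end{defn}

The case $q=0$, which includes balls of a fixed radius, is easy to understand.
If $Z\subseteq B(0,R)$, a dense enough cluster of germs covers $B(0,R)$ with
certainty, and a further germ at the origin changes nothing. When small grains
are possible, no germ is hidden with certainty and a different mechanism is
needed.

\begin{thm}
\label{t:ising}
Let $d\geq2$. Suppose that $Z$ is a bounded grain with a gap, or that
$Z=[-r,r]^d$ with $r$ uniform on $(0,1)$.
\begin{enumerate}
\item There are stationary ergodic hard core germ processes $N^+$ and $N^-$
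with different intensities whose unions have the same law. In the case of a
gap, both have bounded product densities of all orders.
\item Let $Z_1=Z$ and let $Z_2$ be any bounded grain. There are stationary
ergodic bivariate germ processes $N^+$ and $N^-$ with the same marginal laws,
for which $(X_1,X_2)$ has the same law, while
\[
K_{12}^-(t)<\kappa_dt^d<K_{12}^+(t)\qquad\mbox{for all }t>0.
\]
\end{enumerate}
\end{thm}

We use the following facts about the nearest-neighbour ferromagnetic Ising
model on $\Z^d$, $d\geq2$, without external field
\cite[Chapters~3 and~6]{Frie17}. The distributions on boxes with plus or minus
boundary conditions converge to translation invariant, mixing limits
$\mu^\pm$. These are exchanged by reversing all spins. If the temperature is
low enough, the mean spin $M$ under $\mu^+$ is strictly positive.

The idea is to encode the bonds by germs in such a way that conditioning on a
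vacant set cancels the interaction across a surface surrounding that set. The
bonds are put in series as in the decoration transformation \cite{Fish59}.
That conditioning on the output of a local transformation can change the phase
structure of the input is familiar from \cite{Ente93}.

\medskip

\begin{proof}
Let $Z\subseteq B(0,R)$, with $R=\sqrt d$ for the cubes.

\medskip\noindent
{\em Step 1: local identities.} We find an integer $l$ and, for every integer
$m\geq1$, finite point processes $A_j^+,A_j^-$, $j=1,\dots,l$, with the
following property. For every compact $C$ with $R<\dist(0,C)\leq R+2$, there
is a $j$ such that
\begin{equation}
\label{e:neutral}
\EE\prod_{x\in A_j^+}v_C(x)=\theta\;\EE\prod_{x\in A_j^-}v_C(x).
\end{equation}
Here $\theta$ depends on $m$ but not on $C$, and $\theta\to0$ as $m\to\infty$.

Suppose first that $Z$ has a gap. Then $v_C(x)=q$ whenever $a<\dist(x,C)<b$.
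Put $\epsilon=(b-a)/4$ and choose $y_1,\dots,y_l$ so that every point of
$B(0,R+2)$ is at distance less than $\epsilon$ from one of them. Since
$b\leq R$, the ball $B(0,R+2)$ contains a point at distance $(a+b)/2$ from
$C$. Hence $v_C=q$ throughout some $B(y_j,\epsilon)$. Let $A_j^-$ be empty.
Let $A_j^+$ consist of $m$ independent points, each uniform on its own small
ball inside $B(y_j,\epsilon)$. Then (\ref{e:neutral}) holds with $\theta=q^m$.

For the cubes, $v_C(x)$ is the minimum of $1$ and the distance from $x$ to $C$
in the maximum norm. In particular $v_C(0)=1$, and $v_C=1/2$ somewhere in
$B(0,R+2)$. Fix a finite set that comes closer than $1/4$ to every point of
this ball. It contains a point $y$ with $t=v_C(y)\in(1/4,3/4)$. Let $z\in C$
be nearest to $y$ in the maximum norm, and let $s\in\{-1,1\}^d$ be a sign
vector of $z-y$. For $0\leq u\leq1/8$, every coordinate of $z-y-us$ has
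modulus at most $\max(t-u,u)=t-u$. With the triangle inequality this gives
\[
v_C(y+us)=t-u .
\]
Let $j$ run through all pairs $(y,s)$ and pick distinct
$u_1,\dots,u_m\in(0,1/16)$. Let $A_j^-$ consist of the points $y+u_ks$. Let
$A_j^+$ contain each point $y+(u_k+1/16)s$ independently with probability
$16/17$. Since
\[
\frac1{17}+\frac{16}{17}\left(t-u_k-\frac1{16}\right)=\frac{16}{17}(t-u_k),
\]
equation (\ref{e:neutral}) holds with $\theta=(16/17)^m$.

We take one such family for each of the $d$ coordinate directions, and one
more small ball $B_0\subset B(0,1/4)$ centred at the origin. The small balls,
or the numbers $u_k$, may be chosen separately for each $j$ and each
direction. We can therefore arrange that all the sites that may carry a point,
including $B_0$, have diameter less than one and are pairwise disjoint modulo
$\Z^d$.

\medskip\noindent
{\em Step 2: the germs.} Let $\tau$ be a random sign with
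$\PP(\tau=-1)=\theta/(1+\theta)$, and put $\gamma=(\EE\tau)^l$. Consider the
Ising model with weight $1+\gamma\sigma_x\sigma_y$ on each edge $\{x,y\}$. As
$l$ is fixed, $\gamma\to1$ when $m\to\infty$, so we can fix $m$ such that
$M>0$. If $\theta=0$, the measures $\mu^\pm$ are concentrated on the constant
configurations.

Draw $\sigma$ from $\mu^\pm$. Independently for each edge $e=\{x,y\}$, with
$y-x$ a standard basis vector, draw $l$ independent copies $\tau_{e,j}$ of
$\tau$ conditioned to have product $\sigma_x\sigma_y$. For each $j$, place an
independent copy of $x+A_j^{\tau_{e,j}}$, using the family that belongs to the
direction of $e$. Finally, for each $x$ with $\sigma_x=1$, place an extra germ
uniformly in $x+B_0$.

\medskip\noindent
{\em Step 3: the unions have the same law.} Fix a non-empty compact set $C$.
For an edge $e$ as above, write
\[
f_{e,j}(\pm1)=\EE\prod_{z\in x+A_j^\pm}v_C(z),\qquad
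\alpha_e=\prod_{j=1}^l\EE f_{e,j}(\tau),\qquad
\beta_e=\prod_{j=1}^l\EE[\tau f_{e,j}(\tau)].
\]
The indicator that $\prod_j\tau_{e,j}=\sigma_x\sigma_y$ equals
$(1+\sigma_x\sigma_y\prod_j\tau_{e,j})/2$. Hence
\begin{equation}
\label{e:given}
\PP(X\cap C=\emptyset\mid\sigma)=\prod_xg_x(\sigma_x)
\prod_{e=\{x,y\}}
\frac{\alpha_e+\beta_e\sigma_x\sigma_y}{1+\gamma\sigma_x\sigma_y},
\end{equation}
where $g_x$ accounts for the extra germ at $x$. Only finitely many factors
differ from one. Moreover, $g_x\equiv1$ outside the finite set
\[
D=\{x\in\Z^d:\dist(x,C)\leq R+1\}.
\]
If an edge $e$ has exactly one end in $D$, then both its ends are at a
distance in $(R,R+2]$ from $C$. By (\ref{e:neutral}), some $j$ satisfies
\[
\EE[\tau f_{e,j}(\tau)]=\frac{f_{e,j}(1)-\theta f_{e,j}(-1)}{1+\theta}=0,
\]
and therefore $\beta_e=0$.

Average (\ref{e:given}) over the Ising distribution on a large box $\Lambda$
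with plus or minus boundary condition. The denominators cancel the Ising
weights. Up to a normalising constant that is the same for both signs, we
obtain
\[
\sum_\sigma\;\prod_{x\in D}g_x(\sigma_x)
\prod_{e=\{x,y\}:\,e\cap\Lambda\neq\emptyset}
(\alpha_e+\beta_e\sigma_x\sigma_y),
\]
where the sum is over configurations with the given boundary condition. This
is also valid for $\theta=0$, since then $\alpha_e=\beta_e$. Now reverse all
spins outside $D$. This exchanges the two boundary conditions. It preserves
every term, because the only products $\sigma_x\sigma_y$ that change have
$\beta_e=0$. Letting $\Lambda\uparrow\Z^d$ shows that
$\PP(X\cap C=\emptyset)$ is the same under $\mu^+$ and $\mu^-$.

\medskip\noindent
{\em Step 4: conclusion.} Shift the germs by an independent uniform vector in
$[0,1)^d$ to obtain $N^\pm$. The unions still have the same law. The spins,
together with the independent variables attached to sites and edges, form a
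mixing $\Z^d$-process, so $N^\pm$ are stationary and ergodic. The disjointness
of the sites gives a hard core. In the case of a gap, given which sites are
occupied, the germs are independent and uniform on disjoint balls of finitely
many sizes. Hence the product densities are bounded.

The germs attached to the edges depend on $\sigma$ only through the products
$\sigma_x\sigma_y$, so they have the same law in both phases. The extra germs
have intensity $(1\pm M)/2$. This proves the first claim.

For the second, let $\zeta_x$, $x\in\Z^d$, be independent fair signs. Build
$N_1$ as before, but place the extra germ at $x$ when $\sigma_x\zeta_x=1$. Let
$N_2$ have one uniform point in $x+[-1/2,1/2)^d$ when $\zeta_x=1$. Apply the
same uniform shift to both. Step~3 applies conditionally on $\zeta$ and $X_2$,
so $(X_1,X_2)$ has the same law in both phases. The signs $\sigma_x\zeta_x$ are
fair and independent of each other and of $\sigma$, so the marginal germ laws
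agree too.

Given the shift, $N_2$ has constant intensity $1/2$. The only covariance
between the components is that of $1\{\sigma_x\zeta_x=1\}$ and
$1\{\zeta_x=1\}$, which is $\pm M/4$. Thus
\[
K_{12}^\pm(t)=\kappa_dt^d\pm\frac{M}{4\lambda_1\lambda_2}\,
\PP(\|\xi-\xi'\|\leq t),
\]
where $\xi$ and $\xi'$ are independent and uniform on $B_0$ and
$[-1/2,1/2)^d$. The last probability is positive for all $t>0$.
\end{proof}

The law of the cubes has a connected support containing $\{0\}$. Some
assumption on shape is therefore indispensable in Theorem~\ref{t:inversion}.

\section{Arbitrarily small grains}
\label{S:small}

The construction above uses long range order. In this section we show that,
for grains that can be arbitrarily small, ambiguity has to be a long range
effect. We take $n=1$ and allow any $d\geq1$. Write
$\rho=\max_{z\in Z}\|z\|$, and let $P_W$ be the law of $N\cap W$.

\begin{thm}
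\label{t:small}
Let $Z$ be connected, with $\rho>0$ almost surely and $\PP(\rho<t)>0$ for all
$t>0$. Let $N$ and $N'$ be germ processes whose unions have the same law.
\begin{enumerate}
\item If almost surely all connected components of $X$ are bounded, then $N$
and $N'$ have the same law.
\item Suppose that $Z$ is bounded, that
$\int_0^1|\log\PP(\rho<t)|\,dt<\infty$ and that $N$ has a bounded intensity
function. For open cubes $W$ of side $L\to\infty$, the relative entropy of
$P_W$ with respect to $P'_W$ is $O(L^{d-1})$.
\item If, in addition to the assumptions in part 2, $N$ is stationary and $N'$
is a stationary Poisson process, then $N$ and $N'$ have the same law.
\end{enumerate}
\end{thm}

Thus, under these assumptions on the grains, a stationary Boolean model cannot
be imitated by other stationary germs of finite intensity, even if it
percolates.

\medskip

\begin{proof}
For a bounded open set $W$, let $G_W$ be the event that no grain with germ
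outside $W$ meets $\overline W$, and put
$M_W(\cdot)=\PP(N\cap W\in\cdot\,;G_W)$. We first show that the law of $X$
determines $M_W$.

The mass of the empty pattern is $\PP(X\cap\overline W=\emptyset)$. For
$k\geq1$ and disjoint balls $B(y_j,\delta)\subset W$, $j=1,\dots,k$, let
$H(y)$ be the event that $X\cap\overline W$ is contained in the union of these
balls and meets each of them. Put $b(x)=\PP(x+Z\subseteq B(0,\delta))$. Then
$\int b>0$ and $b\leq\epsilon_\delta:=\PP(\rho\leq2\delta)$, which tends to
zero with $\delta$. The grains are connected and contain their germs, so
\[
\PP(H(y))=\int\sum_s\prod_{x\in\phi}b(x-y_{s(x)})\,M_W(d\phi),
\]
where $s$ ranges over the maps from $\phi$ onto $\{1,\dots,k\}$.

Let $g$ be a symmetric continuous function with compact support in $W^k$, away
from the diagonals. Multiply the last display by $g(y)/(\int b)^k$ and
integrate over $y$. A pattern with $k$ points contributes a bounded amount
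that tends to $k!\,g(\phi)$ as $\delta\downarrow0$. One with $m>k$ points
contributes at most $k^m\epsilon_\delta^{m-k}\|g\|_\infty$, which tends to zero
uniformly in $m$. Hence $\int_{|\phi|=k}g\,dM_W$ is determined, and so is
$M_W$.

\medskip\noindent
{\em Part 1.} Fix an open cube $A$ and an integer $m$. Consider the sets
$W\supseteq A$ that are interiors of finite unions of closed dyadic cubes of
side $2^{-m}$. Those among them with $X\cap\partial W=\emptyset$ form a family
that is closed under intersection. If it is non-empty, it has a smallest
member $W_*$.

We have $W_*=W$ if and only if $G_W$ occurs and the union of the grains with
germs in $W$ misses $\partial W$ but meets $\partial W'$ for every
$W'\subsetneq W$ in our class. Given $N$, the second event is independent of
$G_W$, and its probability is a known function $a_W(N\cap W)$. For bounded $h$,
therefore,
\begin{equation}
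\label{e:stop}
\EE[h(N\cap A);\,W_*\mbox{ exists}]
=\sum_W\int h(\phi\cap A)\,a_W(\phi)\,M_W(d\phi).
\end{equation}
The union of $\overline A$ and the finitely many components of $X$ that meet
it is compact. It lies at a positive distance from the rest of $X$, which is
closed. Hence $\PP(W_*\mbox{ exists})\to1$ as $m\to\infty$. This probability,
like the right hand side of (\ref{e:stop}), is the same for $N$ and $N'$. It
follows that $\EE h(N\cap A)=\EE h(N'\cap A)$.

\medskip\noindent
{\em Part 2.} Put $f=\PP(G_W\mid N\cap W)$ and let $\lambda$ bound the
intensity of $N$. By Jensen's inequality and Campbell's formula,
\[
-\EE\log f\leq-\EE\sum_{x\in N\setminus W}\log v_{\overline W}(x)
\leq\lambda\int_{\R^d\setminus W}|\log\PP(\rho<\dist(x,W))|\,dx=O(L^{d-1}).
\]
In particular $f>0$ almost surely. Now $fP_W=M_W=M'_W\leq P'_W$, so $P_W$ has
a density with respect to $P'_W$ that is at most $1/f$. The relative entropy
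is thus at most $-\EE\log f$.

\medskip\noindent
{\em Part 3.} Relative entropy with respect to a product measure is
superadditive. If its value on a cube of side $L$ is $c$, then by stationarity
its value on a cube of side $mL$ is at least $m^dc$. Part~2 forces $c=0$.
\end{proof}

\section{Estimation}
\label{S:estimation}

Formula (\ref{e:inversion}) involves rare events with large weights. For hard
core germs there is also an inversion with bounded weights, which holds
conditionally on the germs.

\begin{thm}
\label{t:estimation}
Suppose that the grains are bounded and form a continuum of ellipsoids. For
all $\eta,t>0$ there is a constant $c$ such that the following hold for every
germ process with hard core $\eta$.
\begin{enumerate}
\item Let $h$ be a measurable function of the germs in $B(0,t)$, with
$|h|\leq1$. There is a function $\widehat h$ of $X\cap B(0,t+1)$, not depending
on the law of $N$, such that
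\[
|\widehat h|\leq c,\qquad\EE[\widehat h\mid N]=h(N).
\]
\item Let $A$ be a bounded Borel set of positive volume. Let $h_a$, $a\in A$,
be a jointly measurable family of functions of the germs in $B(a,t)$, with
$|h_a|\leq1$, and put
\[
H=\frac1{\ell(A)}\int_Ah_a(N)\,da,\qquad
\widehat H=\frac1{\ell(A)}\int_A\widehat h_a\,da .
\]
Then $\EE[\widehat H\mid N]=H$ and
$\EE[(\widehat H-H)^2\mid N]\leq c/\ell(A)$.
\end{enumerate}
\end{thm}

\begin{proof}
All patterns below have hard core $\eta$. Let $Z_i\subseteq B(0,R)$, and let
$m$ bound the number of germs in $B(0,t+1+R)$. For $k=0,\dots,m$, let $W_k$ be
the open ball of radius $t+k/m$ about the origin, and let $D_k$ be the set of
all $(x,i)$ that can reach $\overline{W_k}$. These sets are compact and
increasing. The first includes all germs in $B(0,t)$, and the last contains at
most $m$ germs.

For $\psi\subseteq\phi\cap D_k$, let $\pi_k(\psi\mid\phi)$ be the probability
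that $\psi\subseteq V(W_k)$ when the germ pattern is $\phi$. It depends on
$\phi$ only through $\phi\cap D_k$, and
$\pi_k(\psi\mid\phi)\leq\pi_k(\psi\mid\psi)$.

Consider the patterns $\psi\subseteq D_{k-1}$ with $k$ points. Because of the
hard core, they form a compact set. On this set $\pi_k(\psi\mid\psi)$ is
positive by Lemma~\ref{l:visible}, since $\overline{W_{k-1}}\subset W_k$. It is
lower semi-continuous by Fatou's lemma, since visibility is an open condition
on the germs and grains jointly. Hence there is an $\epsilon>0$ such that
$\pi_k(\psi\mid\psi)\geq\epsilon$ for all these patterns and all
$k=1,\dots,m$.

Define $r_0(\phi)=h(\phi)-h(\emptyset)$ and, recursively,
\begin{equation}
\label{e:recursion}
r_k(\phi)=r_{k-1}(\phi)-
\sum_{\psi\subseteq\phi\cap D_{k-1},\,|\psi|=k}
r_{k-1}(\psi)\,\frac{\pi_k(\psi\mid\phi)}{\pi_k(\psi\mid\psi)} .
\end{equation}
Then $r_k$ depends only on $\phi\cap D_k$, and $|r_k|\leq2(1+2^m)^k$.

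We claim that $r_k(\phi)=0$ whenever $|\phi\cap D_k|\leq k$. This is clear for
$k=0$. Let $k\geq1$ and $|\phi\cap D_k|\leq k$. If $|\phi\cap D_{k-1}|<k$, then
$r_{k-1}(\phi)=0$ by induction and the sum in (\ref{e:recursion}) is empty.
Otherwise $\phi\cap D_k=\phi\cap D_{k-1}$, and the sum has the single term
$r_{k-1}(\phi)$. This proves the claim. In particular $r_m\equiv0$.

Now set
\[
\widehat h=h(\emptyset)+\sum_{k=1}^m\;
\sum_{\psi\subseteq V(W_k)\cap D_{k-1},\,|\psi|=k}
\frac{r_{k-1}(\psi)}{\pi_k(\psi\mid\psi)} .
\]
By Lemma~\ref{l:observable} this is a function of $X\cap B(0,t+1)$, and it is
bounded uniformly in $h$. By (\ref{e:recursion}), its conditional mean is
\[
h(\emptyset)+\sum_{k=1}^m(r_{k-1}(N)-r_k(N))=h(N).
\]

For the second part, carry out the construction around each $a$. If
$\|a-a'\|>2(t+1+R)$, then $\widehat h_a$ and $\widehat h_{a'}$ involve disjoint
sets of grains and are independent given $N$. All other conditional
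covariances are bounded. Integration over $A\times A$ gives the result, after
increasing $c$.
\end{proof}

To apply the theorem, suppose that $X$ is germ-reweighted stationary and that,
as in \cite{Lies16}, the trend is known. Let $f$ be a bounded function of the
part of $X^\circ$ in a fixed ball, and take
$h_a(N)=\EE[f(X^\circ-a)\mid N]$. Then $\widehat H$ is unbiased for
$\EE f(X^\circ)$. For the denominator of (\ref{e:J}), for example,
\[
h_a(N)=\prod_{y\in N_2}\left[1-\frac{\bar\lambda_2}{\lambda_2(y)}
\left(1-v_{B(a,t)}(y,2)\right)\right].
\]
The double sum in (\ref{e:K}), with $B(a,1)$ in place of $A$, is also bounded
and local. In each case, observing the union instead of the germs adds only
$O(1/\ell(A))$ to the mean squared error.

\section{Conclusion}

Trend-free indices for germ-grain models can be obtained by reweighting the
germs. For balls with bounded radii in dimension at least two, the union
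carries the information needed for every germ process exactly when the radii
fill an interval down to zero. If they do not, attraction and inhibition
between the germs can produce the same law for the observed sets.

Several questions remain. We have taken the grain distribution to be known.
For unbounded radii we have proved sufficiency only, and for general shapes
there is room between the conditions of Theorems~\ref{t:inversion}
and~\ref{t:ising}. Finally, the constant in Theorem~\ref{t:estimation} may be
very large when many grains overlap, and we have no rate for germs without a
hard core.

\begin{thebibliography}{99}

\bibitem{Badd00}
Baddeley, A.J., M{\o}ller, J., Waagepetersen, R. (2000).
Non- and semi-parametric estimation of interaction in inhomogeneous point
patterns. {\em Statistica Neerlandica\/} 54:329--350.

\bibitem{Boch98}
Bochnak, J., Coste, M., Roy, M.-F. (1998).
{\em Real algebraic geometry\/}. Springer.

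\bibitem{CronLies16}
Cronie, O., Lieshout, M.N.M.~van (2016).
Summary statistics for inhomogeneous marked point processes.
{\em Annals of the Institute of Statistical Mathematics\/} 68:905--928.

\bibitem{Dere14}
Dereudre, D., Lavancier, F., Sta\v{n}kov\'a Helisov\'a, K. (2014).
Estimation of the intensity parameter of the germ-grain Quermass-interaction
model when the number of germs is not observed.
{\em Scandinavian Journal of Statistics\/} 41:809--829.

\bibitem{Ente93}
Enter, A.C.D.~van, Fern\'andez, R., Sokal, A.D. (1993).
Regularity properties and pathologies of position-space renormalization-group
transformations. {\em Journal of Statistical Physics\/} 72:879--1167.

\bibitem{Fish59}
Fisher, M.E. (1959).
Transformations of Ising models. {\em Physical Review\/} 113:969--981.

\bibitem{Frie17}
Friedli, S., Velenik, Y. (2017).
{\em Statistical mechanics of lattice systems\/}. Cambridge University Press.

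\bibitem{Gall14}
Gallego, M.A., Ib\'a\~nez, M.V., Sim\'o, A. (2014).
Inhomogeneous $K$-function for germ-grain models. Arxiv 1401.8115.

\bibitem{Hein92}
Heinrich, L. (1992).
On existence and mixing properties of germ-grain models.
{\em Statistics\/} 23:271--286.

\bibitem{Horv52}
Horvitz, D.G., Thompson, D.J. (1952).
A generalization of sampling without replacement from a finite universe.
{\em Journal of the American Statistical Association\/} 47:663--685.

\bibitem{HugLast00}
Hug, D., Last, G. (2000).
On support measures in Minkowski spaces and contact distributions in
stochastic geometry. {\em The Annals of Probability\/} 28:796--850.

\bibitem{Hug23}
Hug, D., Last, G., Weil, W. (2023).
Boolean models. Arxiv 2308.05861.

\bibitem{Lies11}
Lieshout, M.N.M.~van (2011).
A $J$-function for inhomogeneous point processes.
{\em Statistica Neerlandica\/} 65:183--201.

\bibitem{Lies16}
Lieshout, M.N.M.~van (2016).
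Non-parametric indices of dependence between components for inhomogeneous
multivariate random measures and marked sets. Arxiv 1604.02302.

\bibitem{Math75}
Matheron, G. (1975).
{\em Random sets and integral geometry\/}. John Wiley \& Sons.

\bibitem{Molc97}
Molchanov, I.S. (1997).
{\em Statistics of the Boolean model for practitioners and mathematicians\/}.
John Wiley \& Sons.

\bibitem{MollHeli10}
M{\o}ller, J., Helisov\'a, K. (2010).
Likelihood inference for unions of interacting discs.
{\em Scandinavian Journal of Statistics\/} 37:365--381.

\bibitem{Schm91}
Schmitt, M. (1991).
Estimation of the density in a stationary Boolean model.
{\em Journal of Applied Probability\/} 28:702--708.

\bibitem{StoyOhse82}
Stoyan, D., Ohser, J. (1982).
Correlations between planar random structures with an ecological application.
{\em Biometrical Journal\/} 24:631--647.

\bibitem{Svan21}
Svane, A.M., Stephensen, H.J.T., Waagepetersen, R. (2021).
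A $K$-function for inhomogeneous random measures with geometric features.
Arxiv 2111.05735.

\end{thebibliography}
\end{document}
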